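# Cube Regularized Boosting: Nearly Optimal Iteration Bounds for Symmetric and Separable Margin Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard iteration bounds for soft margin boosting ignore the margins of the optimal solution, even when the oracle returns a hypothesis of maximum edge. We determine the number of calls needed with this oracle separately for each vector of optimal margins in $[-\frac12,\frac12]^N$, up to factors polylogarithmic in the number of examples $N$ and the inverse accuracy $1/\epsilon$. We do this for every concave Lipschitz objective that is symmetric in the examples or is a sum over them.

Consider the number of hypotheses that an $\epsilon$-accurate convex combination must contain, for the worst base class with the given optimal margins. Our algorithm is not told these margins, yet up to the same factors it makes no more calls than this number. We also characterize the number geometrically. For example, the soft margin problem with evenly spaced optimal margins and capping parameter $N/2$ takes $\min(1/\epsilon,N^{2/3})$ calls, up to these factors. All bounds count oracle calls and not running time.

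## 1 Introduction

A boosting algorithm repeatedly sends weights on the training examples to an oracle, and the oracle answers with a base hypothesis. At the end the algorithm outputs a convex combination of the answers. The combination is judged by an objective function of its margins. Common choices are the minimum margin, the soft margin, an average loss, a weighted sum of the sorted margins, or a ranking loss over pairs of examples. An iteration bound states how many calls bring the objective within $\epsilon$ of its optimum.

For the soft margin with capping parameter $\nu$, Warmuth, Glocer and Vishwanathan [20] added a relative entropy to the linear program of LPBoost [3] and proved the bound $O(\epsilon^{-2}\ln\frac N\nu)$. They asked what makes good iteration bounds possible. They also observed that an oracle of maximum edge often speeds up convergence, although no better bound was known for it.

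How many iterations does a given problem really need? There is one evident obstacle. If every accurate combination contains $S$ hypotheses, then $S$ calls are necessary, even for an algorithm that knows the whole base class. We show that this is essentially the only obstacle, in the following sense. Fix a concave Lipschitz objective that is symmetric or separable, and a vector $f^*\in[-\frac12,\frac12]^N$. Let $S$ be the number of hypotheses needed by the worst base class whose optimal margins are $f^*$. Our algorithm does not know $f^*$, and on every such class it stops after

$$O\big(S\,\ln^3(2N)\,\ln^3(2/\epsilon)\big)$$

calls to the maximum edge oracle. Up to logarithmic factors, $S$ is the least $k$ for which the objective drops by at most $\epsilon$ on some codimension-$k$ section of the cube of radius $k^{-1/2}$ around $f^*$.

The result holds for all $N$ and $\epsilon$ and assumes no smoothness. It gives an explicit formula for every average of convex Lipschitz losses. It also shows when high accuracy can be reached with far fewer calls than there are examples.

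The proof has two parts. First, we construct a regularizer from the objective itself. It rewards weight vectors that are centers of large cubes, and thereby steers the algorithm toward combinations at which the objective has a flat section. Second, we give a totally corrective update that uses relative entropy along this section and volume in the remaining directions. The costs of the two mechanisms add and do not multiply.

The bound of [20] also holds for a corrective algorithm [17] and for a general Frank–Wolfe scheme [12]. For Lipschitz objectives in Euclidean space, $O(\epsilon^{-2})$ linear optimization calls suffice [19], and the center of gravity method gives bounds of order $N\ln\frac1\epsilon$ [13]. Worst-case lower bounds appear in [5, 7], and ours follows Klein and Young [7] in ruling out sparse solutions with a random matrix. Worst-case rates for mismatched pairs of norms are studied in [2, 10]. None of these bounds depends on the location of the optimum. Faster rates that do depend on it are known for smooth objectives under further regularity conditions, for example in [4]. We know of no earlier matching upper and lower bounds for each objective and each optimum.

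Several of our tools are borrowed. The outer loop is a level method [8]. The concentration argument in Lemma 5 is due to Maurey [11] and to Bobkov and Ledoux [1]. Regularizers have been built from extremal martingales in [14, 18], and ours is built from cubes in the same spirit. The exponent $2/3$ arises from a similar count in a preprocessing method for quantile regression [15].

**Outline:** Section 2 defines the setting and two measures of difficulty. Section 3 gives the algorithm and its stopping criterion. Section 4 relates the regularizer to the two measures, and Section 5 proves the iteration bound. Section 6 evaluates the bound for specific objectives, and Section 7 concludes.

## 2 The Boosting Setting and Margin Objectives

There are $N$ examples $(x_n,y_n)$ with $y_n=\pm1$. As in [20], a base hypothesis $h$ has range $[-1,1]$ and is identified with the vector $u_n=y_nh(x_n)$. The base class is a compact set $U\subseteq[-1,1]^N$, and the margins of a convex combination form a vector $f\in\operatorname{conv}U$. We write $\mathcal S^n$ for the probability simplex and $e_n$ for the unit vectors.

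An *objective* is a concave function $\Phi:\mathbb R^N\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|_\infty$, normalized so that $\Phi(0)=0$. Throughout the paper we assume that $\Phi$ is of one of two types:

- *symmetric*: $\Phi$ is unchanged when examples with the same label are permuted;
- *separable*: $\Phi(f)=\sum_n\phi_n(f_n)$.

Every function of the margin distribution is symmetric. Let $P$ be the maximum of $\Phi$ over $\operatorname{conv}U$, and call any maximizer $f^*$ *optimal for* $U$. A boosting algorithm knows $\Phi$. It must output a convex combination of the hypotheses it has received, with value at least $P-\epsilon$.

To pass to the example domain, let $R(d)=\sup_f(\Phi(f)-d\cdot f)$ be the conjugate of $\Phi$. It is closed and convex, and its domain $\mathcal D$ lies in the unit $\ell_1$ ball. By duality,

$$\Phi(f)=\min_{d\in\mathcal D}\ d\cdot f+R(d). \tag{1}$$

We write $\Gamma_f(d)=d\cdot f+R(d)-\Phi(f)\ge0$ for the suboptimality of $d$ in (1). The soft margin with parameter $\nu\in[1,N]$ is

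$$\Phi(f)=\max_\theta\Big(\theta-\frac1\nu\sum_n(\theta-f_n)_+\Big)=\min_{d\in\mathcal S^N,\ d\le\frac1\nu\mathbf 1}d\cdot f. \tag{2}$$

In this case $\mathcal D$ is the capped simplex and $R=0$ on it.

**Assumption on the weak learner:** Given $d\in\mathcal D$, the oracle returns some $u\in U$ that maximizes the edge $d\cdot u$. If $\Phi$ is nondecreasing, every $d\in\mathcal D$ is a multiple of a distribution. Otherwise the oracle must accept negative weights, which amounts to flipping labels. An iteration is one oracle call.

We use two measures of the difficulty of a point $f\in[-1,1]^N$.

The *ensemble size* $S(f,\epsilon)$ is the least $s$ with the following property: every class for which $f$ is optimal has a convex combination of at most $s$ hypotheses with value at least $\Phi(f)-\epsilon$. By Carathéodory's theorem, $S\le N+1$.

The *local dimension* $\kappa(f,\epsilon)$ is the least integer $k\ge1$ for which some subspace $E$ of codimension at most $k$ satisfies

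$$\Phi(f+z)\ge\Phi(f)-\epsilon\qquad\text{for all }z\in E\text{ with }\|z\|_\infty\le k^{-1/2}.$$

The choices $E=\{0\}$ and $E=\mathbb R^N$ give $\kappa\le\min(N,\lceil\epsilon^{-2}\rceil)$. These extremes correspond to the two classical kinds of iteration bound.

## 3 The Cube Regularized Boosting Algorithm

A *$k$-cube* $C$ consists of a center $c$ and vectors $b_1,\dots,b_k$ with disjoint supports and equal $\ell_1$ norms, possibly zero. For $\omega\in\{\pm1\}^k$ put $b_\omega=\sum_i\omega_ib_i$. We require all vertices $c+b_\omega$ to lie in $\mathcal D$. The *size* and *cost* of the cube are

$$r(C)=\sum_i\|b_i\|_1,\qquad R(C)=\max_\omega\tfrac12\big(R(c+b_\omega)+R(c-b_\omega)\big).$$

Note that $r(C)\le1$ and $R(C)\ge R(c)$. For fixed $k$ and $\lambda\ge0$, the regularized objective is

$$\Psi_\lambda(f)=\inf_{k\text{-cubes }C}\ c\cdot f+R(C)-\lambda\,r(C). \tag{3}$$

As an infimum of affine functions, $\Psi_\lambda(f)$ is jointly concave in $(f,\lambda)$. It is nonincreasing in $\lambda$, and $\Phi-\lambda\le\Psi_\lambda\le\Phi$. Hence $\Psi_0=\Phi$, and the conjugate $R_\lambda$ of $\Psi_\lambda$ again has domain $\mathcal D$. Define

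$$\Gamma_f(C)=\max_\omega\tfrac12\big(\Gamma_f(c+b_\omega)+\Gamma_f(c-b_\omega)\big).$$

This equals $c\cdot f+R(C)-\Phi(f)$, so

$$\Phi(f)-\Psi_\lambda(f)=\sup_C\ \lambda\,r(C)-\Gamma_f(C). \tag{4}$$

Algorithm 1 guesses the difficulty $s$ by doubling. For each guess it narrows an interval $[a,b]$ of objective values while slowly decreasing $\lambda$. The set $W$ is always the convex hull of all hypotheses received so far, and $C_0$ is the absolute constant of Lemma 2.

---

**Algorithm 1.** Cube Regularized Boosting

1. **Input:** objective $\Phi$ and accuracy $\epsilon\in(0,1)$. Put $J=\lceil\log_{5/4}(16/\epsilon)\rceil$.
2. **Initialize:** send any $d\in\mathcal D$ to the oracle, and let $f$ be the answer.
3. **Do for** $s=1,2,4,\dots$
   - (a) Set $k=6C_0s$, $L=3+\ln k$, $\lambda_j=\frac{1-j/(2J)}{480\sqrt s}$, $\sigma=\frac{\lambda_0}{16JL}$ and $[a,b]=[-2,2]$.
   - (b) **For** $j=1,\dots,J$:
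     - Let $E$ be the subspace given by Lemma 4 for $f$ and $\lambda_{j-1}$. Put $\gamma=(b-a)/5$.
     - Run Algorithm 2 with $\lambda=\lambda_j$.
     - If it returns a combination $f'$, set $f=f'$ and $a=a+\gamma$. If it returns a certificate, set $b=a+4\gamma$.
   - (c) **If** the stopping criterion (6) holds, **then** break.
4. **Output:** a maximizer of $\Phi$ over $W$.

---

Algorithm 2 represents a weight vector as

$$d=y+\rho\,(\pi^+-\pi^-),\qquad y\in E^\perp,\quad \pi=(\pi^+,\pi^-)\in\mathcal S^{2N},\quad \rho=2\gamma/\sigma.$$

It also uses a scalar $\tau$, and we abbreviate $v=(y,\tau)$. The search starts from the compact convex set

$$Q_0=\{(v,\pi):\ R_\lambda(d)\le\tau,\ \ d\cdot f+\tau\le a+2\gamma\}. \tag{5}$$

Let $Y_0$ be its projection to the $v$ coordinates. Integrals over $v$ use Lebesgue measure on the affine hull of $Y_0$. Let $\Delta(\pi)\in[0,\ln 2N]$ be the relative entropy of $\pi$ to the uniform distribution.

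---

**Algorithm 2.** The totally corrective update

1. **Input:** $\lambda,f,E,\sigma,a,\gamma$. Put $\beta=640/\sigma^2$.
2. **Do for** $t=0,1,\dots$
   - (a) **If** some $f'\in W$ has $\Psi_\lambda(f')\ge a+\gamma$, **then** return $f'$.
   - (b) Let $\varphi_t(v)=\min\{\beta\Delta(\pi):(v,\pi)\in Q_t\}$, with minimizer $\pi_t(v)$. The minimum of the empty set is $\infty$.
   - (c) Take the mean of $(v,\pi_t(v))$ under the density proportional to $e^{-\varphi_t(v)}$. Send its weight vector $\bar d$ to the oracle and obtain $u$.
   - (d) **If** $\bar d\cdot u+R_\lambda(\bar d)\le a+4\gamma$, **then** return the certificate $(\bar d,u)$.
   - (e) **Else** set $Q_{t+1}=\{(v,\pi)\in Q_t:\ d\cdot u+\tau\le a+2\gamma\}$.

---

**Stopping criterion:** Let $(d^q,u^q)$ range over all queries made so far and their answers. Algorithm 1 stops when

$$\min_q\big(d^q\cdot u^q+R(d^q)\big)-\max_{f\in W}\Phi(f)\le\epsilon. \tag{6}$$

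**Lemma 1.** *If (6) holds, then the output has value at least $P-\epsilon$.*

*Proof.* By (1) and the assumption on the oracle, $P\le d^q\cdot f^*+R(d^q)\le d^q\cdot u^q+R(d^q)$ for every $q$. □

## 4 The Geometry of the Regularized Problem

We show that regularization costs little at any point of small ensemble size or small local dimension. We then show that wherever it costs little, the objective has a flat section. Three standard facts are needed; for the third see also [16].

**Lemma 2.**

*(a) Suppose that finitely many nonnegative numbers have sum $\tau>0$ after the $k$ largest are removed. Then the numbers contain $k$ disjoint groups, each with sum at least $\tau/(2k)$.*

*(b) A subspace of $\mathbb R^k$ of codimension at most $m$ contains a point of $[-1,1]^k$ with at least $k-m$ coordinates equal to $\pm1$.*

*(c) There is an integer $C_0\ge1$ such that for all $m\ge C_0n$, some $M\in\{\pm1\}^{m\times n}$ satisfies $\|Mw\|_1\ge\frac m5\|w\|_2$ for all $w\in\mathbb R^n$.*

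*Proof.* (a) If the $k$th largest number is at least $\tau/(2k)$, take singletons. Otherwise fill groups from the numbers outside the $k$ largest, and close each group when its sum reaches $\tau/(2k)$. Each group uses less than $\tau/k$.

(b) Take a vertex of the intersection of the subspace with $[-1,1]^k$.

(c) Choose the signs independently and fix a unit vector $w$. Then $\|Mw\|_1$ is a sum of $m$ independent variables with bounded subgaussian norm. Their means lie in $[1/\sqrt2,1]$ by Khintchine's inequality. So $\|Mw\|_1\in[0.6m,1.2m]$ except with probability $2e^{-\Omega(m)}$. For large $C_0$, some $M$ satisfies this on a whole $\frac14$-net of the sphere, since such a net needs at most $9^n$ points. On the sphere, the maximum is then at most $1.6m$, and the minimum is at least $0.6m-0.4m$. □

**Lemma 3.** *Let $C$ be a $k$-cube of size $r$ with $\Gamma_f\le\delta$ at all its vertices.*

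*(a) If $\kappa(f,\epsilon)\le s$ and $k\ge2s+2$, then $r\le2\sqrt s\,(\delta+\epsilon)$.*

*(b) If $\|f\|_\infty\le\frac12$, $S(f,\epsilon)\le s$ and $k=6C_0s$, then $r\le120\sqrt s\,(\delta+\epsilon)$.*

*Consequently, if $k=6C_0s$ and $f$ satisfies the assumptions of (a) or of (b), then*

$$\Psi_\lambda(f)\ge\Phi(f)-\epsilon/2\qquad\text{for all }\lambda\le\frac1{240\sqrt s}. \tag{7}$$

*Proof.* We may assume $r>0$. For $h\in\mathbb R^k$ put $z(h)=\sum_ih_i\operatorname{sign}(b_i)$, with signs taken coordinatewise. Then $\|z(h)\|_\infty=\|h\|_\infty$ and $b_i\cdot z(h)=h_ir/k$. Using in (1) a vertex whose signs are opposite to those of $h$, we obtain

$$\Phi(f+z(h))\le\Phi(f)+\delta-\frac rk\|h\|_1\qquad\text{whenever }c\cdot z(h)=0. \tag{8}$$

(a) Let $E$ be the subspace in the definition of $\kappa$. The conditions $z(h)\in E$ and $c\cdot z(h)=0$ amount to at most $s+1$ linear equations. By Lemma 2(b), they have a solution with $\|h\|_\infty\le s^{-1/2}$ and $\|h\|_1\ge k/(2\sqrt s)$. For this $h$ the left side of (8) is at least $\Phi(f)-\epsilon$, which proves (a).

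(b) We construct a class for which $f$ is optimal. Let $d^*$ attain the minimum in (1). Split the $k$ indices into $m=2C_0s$ triples. On the $j$th triple, choose a vector $h^j$ with $\|h^j\|_\infty=1$ such that $z(h^j)$ is orthogonal to both $c$ and $d^*$. Take $M$ from Lemma 2(c) with $n=2s$, and let $\bar w\in\mathcal S^{2s}$ be uniform. For $w\in\mathcal S^{2s}$ define

$$h(w)=\frac14\sum_{j=1}^m\big(M(w-\bar w)\big)_j\,h^j.$$

Since $\|h(w)\|_\infty\le\frac12$, the $2s$ vectors $f+z(h(e_l))$ lie in $[-1,1]^N$ and form a base class. Their combination with weights $w$ is $f+z(h(w))$, which equals $f$ for $w=\bar w$. All combinations have the same inner product with $d^*$, so $f$ is optimal by (1).

Because $S(f,\epsilon)\le s$, some $w$ with at most $s$ nonzero entries has value at least $\Phi(f)-\epsilon$. Such a $w$ satisfies $\|w-\bar w\|_2\ge1/(2\sqrt s)$. Therefore

$$\|h(w)\|_1\ge\frac14\cdot\frac m5\cdot\frac1{2\sqrt s}=\frac k{120\sqrt s},$$

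and (8) gives (b).

Finally, $\Gamma_f\ge0$ implies that $\delta=2\Gamma_f(C)$ is a valid choice for every cube. In both cases we get $r(C)/(240\sqrt s)-\Gamma_f(C)\le\epsilon/2$, and (7) follows from (4). □

The next lemma is the only place in the proof of the iteration bound where symmetry or separability is used.

**Lemma 4.** *Let $f\in[-1,1]^N$, $\lambda>0$ and $L=3+\ln k$. There is a subspace $E$ of codimension at most $2k+2\lceil2/\lambda\rceil$ such that*

$$\Phi(f+z)\ge\Psi_\lambda(f)\qquad\text{for all }z\in E\text{ with }\|z\|_\infty\le\frac\lambda{8L}.$$

*Proof.* All distances in this proof are $\ell_1$ distances.

*Step 1: moves.* For each set $K$ of examples we define a subspace $F_K$ of dimension at most $|K|+2\lceil2/\lambda\rceil$. For each $d\in\mathcal D$ we then define *moves* $v_1,v_2,\dots$. These are vectors whose supports are disjoint, avoid $K$, and have at most two elements each. They will satisfy $\sum_i\|v_i\|_1\ge\operatorname{dist}(d,F_K)$ and

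$$\Gamma_f\Big(d+\sum_it_iv_i\Big)\le\Gamma_f(d)+\frac\lambda2\sum_it_i\|v_i\|_1\qquad\text{for all }t_i\in[0,1]. \tag{9}$$

Suppose $\Phi$ is separable, and let $d^*$ attain the minimum in (1). Let $F_K$ be spanned by $d^*$ and the $e_n$ with $n\in K$. The moves are $(d_n^*-d_n)e_n$ for $n\notin K$. The function $\Gamma_f$ is a sum of convex functions of single coordinates, minimized at the $d^*_n$. Moving coordinates toward $d^*$ therefore does not increase it, and (9) holds.

Suppose $\Phi$ is symmetric. Partition $[-1,1]$ into $\lceil2/\lambda\rceil$ intervals of length at most $\lambda$. Group the examples outside $K$ into cells according to their label and the interval containing $f_n$. Let $F_K$ consist of the vectors that are constant on each cell and arbitrary on $K$.

In each cell, pair the largest entry of $d$ with the smallest, the second largest with the second smallest, and so on. A pair $(n,n')$ gives the move $(d_{n'}-d_n)(e_n-e_{n'})$, which swaps the two entries. The differences within the pairs add up to the total absolute deviation from the cell medians, which is $\operatorname{dist}(d,F_K)$. The point $d+\sum_it_iv_i$ is a convex combination of label-preserving permutations of $d$, so its $R$ value is at most $R(d)$. Also $|v_i\cdot f|\le\frac\lambda2\|v_i\|_1$. This proves (9).

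*Step 2: blocks.* Order the moves by decreasing norm, and suppose $A=\sum_i\|v_i\|_1>0$. A *block* is a sum of moves, multiplied by a factor in $[0,1]$. We claim that for some $j\le k$ there are $j$ disjoint blocks, each of norm exactly $A/(jL)$. Moreover, if $j<k$, each block uses only one move.

If $\|v_j\|_1\ge A/(jL)$ for some $j\le k$, scale down the first $j$ moves. Otherwise the first $k$ moves have total norm less than $A(1+\ln k)/L$, so the others have total norm more than $2A/L$. Lemma 2(a) then gives the claim with $j=k$.

*Step 3: one subspace for all $d$.* Put $g=\Phi(f)-\Psi_\lambda(f)\ge0$. We claim that some $K$ with $|K|\le2k$ satisfies

$$\frac\lambda{8L}\operatorname{dist}(d,F_K)\le g+\Gamma_f(d)\qquad\text{for all }d\in\mathcal D. \tag{10}$$

Suppose not, and start with $K=\emptyset$. In round $l$, choose $d^l$ violating (10). Let $A_l>0$ be the total norm of its moves. Take its $j_l$ blocks from Step 2 and add their supports to $K$. Stop as soon as $\sum_lj_l\ge k$. Until then, every block has at most two coordinates and $|K|<2k$, so the next round is possible. At the end all blocks are disjoint and $\sum_lj_l<2k$.

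Choose probabilities $p_l$ proportional to $j_l/A_l$. Then $p_lA_l/(j_lL)$ does not depend on $l$; write its value as $2r/k$. Keep $k$ of the blocks, say $B_1,\dots,B_k$, and let $l(i)$ be the round that produced $B_i$. Set

$$b_i=\tfrac12p_{l(i)}B_i,\qquad c=\sum_lp_ld^l+\sum_ib_i.$$

Then $\|b_i\|_1=r/k$, and

$$c+b_\omega=\sum_lp_l\Big(d^l+\sum_{i:\,l(i)=l}\frac{1+\omega_i}2B_i\Big).$$

By (9) and convexity these points lie in $\mathcal D$, so they form a $k$-cube $C$ of size $r$. Averaging the resulting bounds for $\omega$ and $-\omega$ gives

$$\Gamma_f(C)\le\sum_lp_l\Gamma_f(d^l)+\frac{\lambda r}2.$$

Since every $d^l$ violated (10),

$$g+\sum_lp_l\Gamma_f(d^l)<\frac\lambda{8L}\sum_lp_lA_l=\frac{\lambda r}{4k}\sum_lj_l<\frac{\lambda r}2.$$

Thus $\lambda r-\Gamma_f(C)>g$, which contradicts (4). This proves (10).

Now take $E=F_K^\perp$. For $z\in E$ with $\|z\|_\infty\le\lambda/(8L)$, inequality (10) gives $d\cdot z\ge-g-\Gamma_f(d)$ for all $d\in\mathcal D$. Hence

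$$\Phi(f+z)=\Phi(f)+\min_d\big(\Gamma_f(d)+d\cdot z\big)\ge\Phi(f)-g.\qquad\square$$

## 5 Iteration Bound for Cube Regularized Boosting

We use two classical inequalities.

- *Prékopa–Leindler* [6]. If nonnegative integrable functions satisfy $H(\frac{v+v'}2)\ge\sqrt{F(v)G(v')}$ for all $v,v'$, then $\int H\ge\sqrt{\int F\int G}$.
- *Grünbaum's inequality for log-concave densities* [9]. Every closed halfspace that contains the mean has probability at least $1/e$.

**Lemma 5.** *Let $f\in W$, and let $E$ have codimension at most $m$. Suppose that $\Psi_\lambda(f+z)\ge a$ for all $z\in E$ with $\|z\|_\infty\le\sigma$. Then Algorithm 2 is well defined, queries only points of $\mathcal D$, and makes at most*

$$1+5\Big((m+1)\ln\Big(1+\frac2\gamma\Big)+\frac{640}{\sigma^2}\ln 2N\Big)$$

*oracle calls.*

*Proof.* We first show that every pair $(d,\tau)$ satisfying the two inequalities in (5) is represented in $Q_0$. For $z$ as in the statement,

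$$a\le d\cdot(f+z)+R_\lambda(d)\le a+2\gamma+d\cdot z.$$

So the functional $d$ has norm at most $\rho=2\gamma/\sigma$ on $(E,\|\cdot\|_\infty)$. By duality, $d$ is within $\ell_1$ distance $\rho$ of $E^\perp$, and it has the required form.

Our potential is $Z_t=\int e^{-\varphi_t(v)}dv$. Clearly $Z_0\le\operatorname{vol}(Y_0)$.

*A lower bound on the potential.* Suppose step (a) does not return in round $t$, and let $f'$ maximize $\Psi_\lambda$ over $W$. There is a supergradient $d$ at $f'$ with $d\cdot(u-f')\le0$ for all $u\in W$. Hence

$$d\cdot u+R_\lambda(d)\le\Psi_\lambda(f')<a+\gamma\qquad\text{for all }u\in W.$$

Since $f\in W$, the pair $(d,R_\lambda(d))$ is represented by some $p\in Q_0$. This point satisfies every cut with slack at least $\gamma$.

On all of $Q_0$, the left side of any cut is at most $a+2\gamma+2$, because $\|u-f\|_\infty\le2$. Therefore $Q_t$ contains $p+\frac\gamma{\gamma+2}(Q_0-p)$. As $Y_0$ has dimension at most $m+1$,

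$$Z_t\ge(1+2/\gamma)^{-(m+1)}\,e^{-\beta\ln2N}\operatorname{vol}(Y_0)>0. \tag{11}$$

So step (c) defines a probability measure $\mu$. The mean lies in $Q_t$ by convexity, and thus $\bar d\in\mathcal D$.

*Concentration.* Pinsker's inequality gives

$$\Delta\Big(\frac{\pi+\pi'}2\Big)\le\frac{\Delta(\pi)+\Delta(\pi')}2-\frac18\|\pi-\pi'\|_1^2. \tag{12}$$

Since $Q_t$ is convex, $\varphi_t$ is convex, and on its domain

$$\varphi_t\Big(\frac{v+v'}2\Big)\le\frac{\varphi_t(v)+\varphi_t(v')}2-\frac\beta8\|\pi_t(v)-\pi_t(v')\|_1^2.$$

In particular, $\pi_t$ is continuous in the interior of that domain. Let $A,B$ be measurable sets with $\|\pi_t(v)-\pi_t(v')\|_1\ge\ell$ for all $v\in A$ and $v'\in B$. Apply Prékopa–Leindler to $e^{-\varphi_t}1_A$, $e^{-\varphi_t}1_B$ and $e^{-\varphi_t-\beta\ell^2/8}$. This gives $\mu(A)\mu(B)\le e^{-\beta\ell^2/4}$.

Let $u$ be the answer of the oracle. At the point $(v,\pi_t(v))$, the expression $d\cdot u+\tau$ is the sum of

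$$X(v)=y\cdot u+\tau\qquad\text{and}\qquad Y(v)=\rho\,\big(\pi_t^+(v)-\pi_t^-(v)\big)\cdot u.$$

The first term is linear in $v$. The second is a $\rho$-Lipschitz function of $\pi_t(v)$. By the preceding paragraph, $Y$ deviates from its median by at least $\ell$ with probability at most $4e^{-\beta\ell^2/(4\rho^2)}$. Integrating this tail yields

$$\operatorname{Var}Y\le16\rho^2/\beta=\gamma^2/10.$$

*Progress.* Suppose step (d) does not return. Since $\mathbb E\tau\ge R_\lambda(\bar d)$, we have $\mathbb E(X+Y)>a+4\gamma$. By the inequalities of Grünbaum and Chebyshev, the event

$$X\ge\mathbb EX\quad\text{and}\quad Y\ge\mathbb EY-\gamma$$

has probability at least $\frac1e-\frac1{10}>\frac14$. On this event $X+Y>a+3\gamma$.

Fix such a $v$. Every $(v,\pi')\in Q_{t+1}$ satisfies the new cut, so $\|\pi'-\pi_t(v)\|_1\ge\gamma/\rho=\sigma/2$. The midpoint of $\pi'$ and $\pi_t(v)$ is feasible in the definition of $\varphi_t(v)$. Hence (12) gives

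$$\beta\Delta(\pi')\ge\varphi_t(v)+\beta\sigma^2/16=\varphi_t(v)+40.$$

Also $\varphi_{t+1}\ge\varphi_t$ everywhere. It follows that $Z_{t+1}\le(\frac34+\frac14e^{-40})Z_t\le\frac45Z_t$. Comparing with (11) and using $\ln\frac54>\frac15$ proves the lemma. □

**Theorem 1.** *Let $\Phi$ be a symmetric or separable objective, let the oracle return hypotheses of maximum edge, and let $f^*$ be optimal for $U$. Algorithm 1 outputs a combination of value at least $P-\epsilon$ after*

$$O\big(s^*\ln^2(2s^*)\,\ln(2N)\,\ln^3(2/\epsilon)\big)$$

*calls, where $s^*=\kappa(f^*,\epsilon)$. If $\|f^*\|_\infty\le\frac12$, the bound also holds with $s^*=S(f^*,\epsilon)$. The implied constant is absolute.*

*Proof.* Correctness is Lemma 1. We bound the cost of one guess $s$, and then show that the algorithm stops once $s\ge s^*$.

Before phase $j$ of step 3(b) we have $\Psi_{\lambda_{j-1}}(f)\ge a$. Initially this holds because $\Psi_{\lambda_0}(f)\ge\Phi(f)-1\ge-2$. If a phase returns a combination, the inequality is preserved by construction. If it returns a certificate, the inequality is preserved because $\lambda$ decreases.

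Put $\theta=\lambda_j/\lambda_{j-1}$. For $z\in E$ with $\|z\|_\infty\le\lambda_{j-1}/(8L)$, joint concavity and Lemma 4 give

$$\Psi_{\lambda_j}\big(f+(1-\theta)z\big)\ge\theta\,\Psi_{\lambda_{j-1}}(f)+(1-\theta)\,\Phi(f+z)\ge a.$$

Since $(1-\theta)\lambda_{j-1}/(8L)=\sigma$, Lemma 5 applies. Its parameters satisfy $m=O(s)$, $\sigma^{-2}=O(sJ^2L^2)$ and $\gamma\ge\epsilon/20$. The $J$ phases therefore make $O(sJ^3L^2\ln2N)$ calls in total.

Now let $s\ge s^*$. Each phase multiplies $b-a$ by $\frac45$, so at the end $b-a\le\epsilon/4$. We also have

$$a\le\max_W\Phi\le P\le1.$$

Thus $b$ was lowered from 2 at least once. The last certificate $(d,u)$ satisfies $d\cdot u+R_\lambda(d)\le b$ for some $\lambda\le\lambda_0$.

Joint concavity gives $\Psi_\lambda(\frac{f'+f''}2)\ge\frac12\Phi(f')+\frac12\Psi_{2\lambda}(f'')$ for all $f',f''$. Subtracting $d\cdot\frac{f'+f''}2$ and taking suprema yields

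$$2R_\lambda(d)\ge R(d)+R_{2\lambda}(d).$$

Because $u$ has maximum edge and $2\lambda\le1/(240\sqrt s)$, inequality (7) gives

$$d\cdot u+R_{2\lambda}(d)\ge d\cdot f^*+R_{2\lambda}(d)\ge\Psi_{2\lambda}(f^*)\ge P-\frac\epsilon2\ge a-\frac\epsilon2.$$

Combining these inequalities,

$$d\cdot u+R(d)\le2b-a+\frac\epsilon2\le a+\epsilon\le\max_W\Phi+\epsilon.$$

So (6) holds. Summing the costs of the guesses $s<2s^*$ completes the proof. □

**Theorem 2.** *Let $\Phi$ be a symmetric or separable objective, $f^*\in[-\frac12,\frac12]^N$ and $\epsilon\in(0,1)$. Write $S=S(f^*,\epsilon)$, $\kappa=\kappa(f^*,\epsilon)$ and $\Lambda=\ln^3(2N)\ln^3(2/\epsilon)$.*

*(a) There is a class for which $f^*$ is optimal and on which every boosting algorithm needs at least $S$ calls. This includes randomized algorithms that know the class.*

*(b) On every class for which $f^*$ is optimal, Algorithm 1 makes $O(S\Lambda)$ calls to the maximum edge oracle.*

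*(c) $S=O(\kappa\Lambda)$ and $\kappa=O(S\ln^2(2N))$.*

*Proof.* Part (a) follows from the definition of $S$, since each call supplies one hypothesis. Part (b) and the first bound in (c) follow from Theorem 1, because $S,\kappa\le N+1$.

For the second bound in (c), apply (7) and Lemma 4 with $s=S$ and $\lambda=1/(240\sqrt S)$. They give a subspace of codimension $O(S)$ along which $\Phi$ drops by at most $\epsilon/2$ within radius $\Omega(1/(\sqrt S\ln2S))$. □

## 6 Evaluation of the Bound

By Theorem 2, finding the number of iterations reduces to computing $\kappa$, which involves neither an algorithm nor a base class.

**Sums of losses.** For a separable objective, define the second differences

$$\chi_n(\sigma)=2\phi_n(f_n)-\phi_n(f_n+\sigma)-\phi_n(f_n-\sigma)\ge0.$$

**Corollary 1.** *Let $\Phi$ be separable. Let $k^*$ be the least $k\ge1$ for which the numbers $\chi_n(k^{-1/2})$ sum to at most $\epsilon$ after the $k$ largest are removed. Then $k^*/64\le\kappa(f,\epsilon)\le k^*+1$.*

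*Proof.* Let $d^*$ attain the minimum in (1). For $|z_n|\le\sigma$, concavity gives

$$\phi_n(f_n+z_n)\ge\phi_n(f_n)+d_n^*z_n-\chi_n(\sigma).$$

For the upper bound, require $z$ to vanish on the $k^*$ removed examples and to satisfy $d^*\cdot z=0$.

For the lower bound, let $E$ be the subspace defining $\kappa$, and put $\sigma=\kappa^{-1/2}$. For $z\in E$ with $\|z\|_\infty\le\sigma$, the definition applied to $z$ and $-z$ gives $\sum_n\chi_n(|z_n|)\le2\epsilon$.

Let $\tau$ be the sum of the $\chi_n(\sigma)$ without the $2\kappa$ largest. If $\tau>0$, Lemma 2(a) gives $2\kappa$ groups, each with sum at least $\tau/(4\kappa)$. Apply Lemma 2(b) to the vectors of $E$ that are constant on each group and zero elsewhere. This gives an admissible $z$ equal to $\pm\sigma$ on at least $\kappa$ groups, so $\tau\le8\epsilon$. Each $\chi_n$ is convex and vanishes at 0, so $\chi_n(\sigma/8)\le\chi_n(\sigma)/8$. Hence $k^*\le64\kappa$. □

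This one formula covers the hinge, logistic, absolute and quantile losses.

**The soft margin.** Let $\theta$ attain the maximum in (2), and let $n(\sigma)$ be the number of examples with $|f_n-\theta|<\sigma$.

**Corollary 2.** *Let $\Phi$ be the soft margin.*

*(a) If an integer $k\ge1$ satisfies $n(k^{-1/2})\le k+\nu\epsilon\sqrt k$, then $\kappa(f,\epsilon)\le k+1$.*

*(b) If $n(\sigma)\le k_0+BN\sigma$ for all $\sigma>0$, then*

$$\kappa(f,\epsilon)=O\Big(1+k_0+\min\Big(\frac{BN}{\nu\epsilon},\ (BN)^{2/3}\Big)\Big).$$

*(c) If $N$ is even, $\nu=N/2$ and $f_n=\frac nN-\frac12$, then $\kappa(f,\epsilon)=\Theta(\min(1/\epsilon,N^{2/3}))$.*

*Proof.* (a) Let $d^*$ attain the minimum in (2). It equals $1/\nu$ where $f_n<\theta$ and 0 where $f_n>\theta$. Hence

$$(\theta-f_n-z_n)_+\le(\theta-f_n)_+-\nu d_n^*z_n+\big(|z_n|-|f_n-\theta|\big)_+.$$

Require $d^*\cdot z=0$, and require $z$ to vanish on the $k$ examples closest to $\theta$. Within radius $\sigma=k^{-1/2}$, the objective then drops by at most $\frac\sigma\nu(n(\sigma)-k)_+\le\epsilon$.

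(b) Condition (a) holds once $k\ge2k_0$ and either $k\ge BN/(\nu\epsilon)$ or $k\ge(2BN)^{2/3}$.

(c) The upper bound follows from (b). For the lower bound put $m=\lfloor N/(4\sqrt\kappa)\rfloor$. If $m<2\kappa+2$, then $\kappa\ge(N/16)^{2/3}$.

Otherwise start from $d^*$, and for any subset of the indices $i\le m$ move the weight of example $\nu+1-i$ to example $\nu+i$. The resulting points are the vertices of an $m$-cube of size $r=m/\nu\ge1/(4\sqrt\kappa)$. At these vertices, $\Gamma_f\le m^2/(\nu N)\le r/(4\sqrt\kappa)$. Lemma 3(a) gives $r\le4\sqrt\kappa\,\epsilon$, so $\kappa\ge1/(16\epsilon)$. □

Thus, when the optimal margins satisfy (b) with constant $B$, the number of calls is $O((k_0+N^{2/3})\Lambda)$. This depends only polylogarithmically on $1/\epsilon$.

**The role of the oracle.** The analysis in [20] assumes only that each answer has edge at least a guarantee $g\le P$. For deterministic algorithms, even the best guarantee $g=P$ does not allow bounds like ours. The proof uses a resisting oracle in the style of [13].

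**Theorem 3.** *Let $\Phi$ be the soft margin with $N=2m$ and $\nu=m$, and let $f\in[-\frac12,\frac12]^N$. Suppose that $T<1/(400\epsilon^2)$ and $m\ge\max(C_0T,\,200T\ln2T)$. For every deterministic algorithm making at most $T$ calls, there are a class and an oracle with these properties: a permutation of $f$ is optimal, every answer has edge at least $P$, and the output has value below $P-\epsilon$.*

*Proof.* Let $M_1,\dots,M_T$ be the columns of the matrix of Lemma 2(c). Answer the $t$th distribution with

$$u^t=\Phi(f)\mathbf 1+\frac{\omega_t}2(M_t,-M_t),$$

where the sign $\omega_t$ is chosen to make the edge at least $\Phi(f)$. Unused signs are set to 1.

By Lemma 2(c) and the minimax theorem, some $\xi\in[-1,1]^m$ has $\omega_t\,\xi\cdot M_t\le-m/(5\sqrt T)$ for all $t$. Round its coordinates independently to signs, preserving their means. By Hoeffding's inequality, each of the $T$ inner products increases by more than $m/(10\sqrt T)$ with probability at most $1/(2T)$. So some sign vector $\xi$ has $\omega_t\,\xi\cdot M_t\le-m/(10\sqrt T)$ for all $t$.

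Let $d^*$ be uniform on $\{j:\xi_j=1\}\cup\{m+j:\xi_j=-1\}$. It lies in the capped simplex, and

$$d^*\cdot u^t\le\Phi(f)-\frac1{20\sqrt T}<\Phi(f)-\epsilon\qquad\text{for all }t.$$

Let the class consist of the $u^t$ and a permutation of $f$ whose $m$ smallest entries lie on the support of $d^*$. Using $d^*$ in (2) shows that this permutation is optimal, so $P=\Phi(f)$. It also shows that every combination of the answers has value below $P-\epsilon$. □

For example, let half of the margins be $-\frac12$ and half be $\frac12$. Corollary 2(a) with $\theta=0$ gives $\kappa\le5$, so $O(\ln N\ln^3(2/\epsilon))$ calls to the maximum edge oracle suffice. With the guarantee $g=P$ alone, deterministic algorithms need $\Omega(\min(\epsilon^{-2},N/\ln N))$ calls.

## 7 Conclusion

We considered symmetric and separable objectives with optimal margins in $[-\frac12,\frac12]$. For these, three quantities agree up to polylogarithmic factors: the number of calls to a maximum edge oracle, the worst-case size of an accurate combination, and the local dimension. A single algorithm attains this number without knowing the optimum, and it certifies its own accuracy.

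The optimality is over all base classes with the given optimal margins, so a particular class may be easier. We have not optimized the logarithmic factors. We also make no claim about running time, because evaluating (3) and finding the subspace of Lemma 4 may be expensive. It remains open whether the same bound can be reached in polynomial time, and how far Lemma 4 extends beyond the two types of objective treated here.
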